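# Guidance Schedules in Masked Diffusion: The Sampled Distribution in Any Dimension and the Sharp Cost of Guiding Early

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is commonly used in masked diffusion, often with a strength that changes during generation. Rojas et al. (2025) computed the sampled distribution for two tokens and argued from it that guidance should start weak. We treat any number $d$ of tokens, arbitrary data and any bounded schedule $w\ge1$. We first extend their formula. We then show that, for a condition of fixed probability, typical marginals of $m=o(d)$ tokens depend only on the initial strength. Our main theorem determines, up to constants, how far a schedule can move these marginals from the target. The answer is an explicit integral of the running maximum of the schedule. For a ramp $w=1+u^\theta$, where $u$ is the unmasked fraction, the distortion has order $(m/d)^{\min(\theta,1/2)}$, with a logarithmic correction at $\theta=1/2$. For guidance intervals and rare conditions we also find the exact constant for single-token marginals.

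## 1 Introduction

Masked diffusion models generate a sequence by revealing its tokens in random order. Conditional generation with these models often relies on classifier-free guidance (Ho & Salimans, 2021), which Nisonoff et al. (2024) and Schiff et al. (2024) carried over to discrete spaces. Guidance strengthens the conditioning, but it also moves the samples away from the conditional distribution.

Varying the strength over time reduces this side effect in practice (Kynkäänniemi et al., 2024; Wang et al., 2024). For continuous diffusion, there is an exact path-integral description of schedules (Jiang & Ma, 2026), and there are high-dimensional analyses of Gaussian mixtures (Pavasovic et al., 2025; Ventura et al., 2026).

For masked diffusion, the explicit descriptions we know of stop at two tokens. He et al. (2025) solve the unnormalized dynamics at constant strength. Rojas et al. (2025) introduce normalized guidance, and their main theorem writes the two-token output of a three-piece schedule as a mixture of six terms. From this formula and a toy example they recommend increasing schedules, and they support this with experiments. They leave a theory in higher dimensions open.

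This leads to two questions:

- Which part of the schedule still matters when there are many tokens?
- How much can a given schedule distort the statistics of the target?

Our contributions are the following:

- We give the sampled distribution for every dimension and schedule (Theorem 1), and prove that its low-order marginals are set by the initial strength (Theorem 2).
- We prove matching upper and lower bounds on the worst-case distortion of every piecewise monotone schedule (Theorem 3). This is our main result. It gives necessary and sufficient conditions for a schedule to preserve the marginals of the target.
- For rare conditions we find the single-token distortion within a factor $\sqrt2$, and exactly for guidance intervals (Theorem 4).

## 2 Preliminaries

Sequences have $d$ tokens from a finite vocabulary. A state $z$ is a partially masked sequence with $|z|$ revealed tokens, and $z^{-i}$ is $z$ with position $i$ masked again. For a distribution $p$, we write $p(z)$ for the probability of the revealed tokens and $p(\cdot\mid z,i)$ for the conditional law of token $i$. As in the analysis of Rojas et al., scores are exact and time is continuous.

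### 2.1 Guidance for masked diffusion models

Let $p$ be the **target distribution** and $q$ the **guiding distribution**. We assume that, for some $K>0$,
$$p\le e^Kq. \tag{1}$$
This holds whenever $p=q(\cdot\mid c)$ for a condition $c$ of probability at least $e^{-K}$. We make no other assumption on $p$ and $q$.

**Normalized guidance** (Rojas et al., 2025) starts from the fully masked state at time $T$ and runs to time $0$. Each masked position is revealed at rate $\sigma_te^{-\bar\sigma_t}/(1-e^{-\bar\sigma_t})$, where $\sigma_t>0$ and $\bar\sigma_t=\int_0^t\sigma_s\,ds$. At strength $w=1+\gamma$, the new token has law
$$\pi_\gamma(y\mid z,i)\propto p(y\mid z,i)^{1+\gamma}\,q(y\mid z,i)^{-\gamma} \tag{2}$$
on the support of $p(\cdot\mid z,i)$.

### 2.2 Dynamic guidance schedules

We measure time by the expected unmasked fraction
$$u=1-\frac{1-e^{-\bar\sigma_t}}{1-e^{-\bar\sigma_T}}.$$
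Generation starts at $u=0$, and the rate per position becomes $1/(1-u)$.

A **schedule** is a measurable map $\gamma:[0,1)\to[0,\Gamma]$. Its output law is $\mu_\gamma$, and its **running maximum** is $\gamma^*(u)=\sup_{s\le u}\gamma(s)$. We call $\gamma$ **piecewise monotone** if $[0,1)$ splits into finitely many intervals $[s,s')$ on each of which $\gamma$ is continuous and monotone.

We compare laws through their marginals on a random set of $m$ positions:
$$\Delta_m(\mu,\mu')=\binom dm^{-1}\sum_{|A|=m}\mathrm{TV}(\mu_A,\mu'_A).$$
This controls token frequencies, and the weights of any modes that can be told apart from $m$ random tokens. The **worst-case distortion** of a schedule is
$$\mathcal D_m(\gamma,K,d)=\sup\Delta_m(\mu_\gamma,p),$$
where the supremum is over all finite vocabularies and all pairs satisfying (1).

## 3 Methodology

Section 3.1 gives the exact law, and Section 3.2 simplifies it in high dimension. Section 3.3 contains the main theorem. Section 3.4 compares the results with earlier ones. All proofs are in the appendices.

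### 3.1 The sampled distribution in any dimension

For strengths $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_d)$, let $\nu_{\boldsymbol\gamma}$ be the law obtained by revealing positions in uniformly random order, with strength $\gamma_k$ at step $k$:
$$\nu_{\boldsymbol\gamma}(x)=\frac1{d!}\sum_{(i_1,\dots,i_d)}\prod_{k=1}^d\pi_{\gamma_k}\big(x_{i_k}\mid x_{\{i_1,\dots,i_{k-1}\}},i_k\big).$$
The sum is over permutations.

**Theorem 1.** *Let $\pi_\gamma$ be any measurable family of token laws, and let $U_1<\dots<U_d$ be the order statistics of $d$ independent uniform variables on $[0,1]$. Then*
$$\mu_\gamma=\mathbb E\,\nu_{(\gamma(U_1),\dots,\gamma(U_d))}.$$
*In particular, suppose $\gamma$ equals $g_1,\dots,g_r$ on consecutive intervals of lengths $\lambda_1,\dots,\lambda_r$. Then*
$$\mu_\gamma=\sum_{n_1+\dots+n_r=d}\binom{d}{n_1,\dots,n_r}\lambda_1^{n_1}\cdots\lambda_r^{n_r}\;\nu_{(g_1,\dots,g_1,\ \dots,\ g_r,\dots,g_r)}, \tag{3}$$
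*where $g_j$ is repeated $n_j$ times.*

This is the guided form of the known equivalence between masked diffusion and random-order decoding (Hoogeboom et al., 2022; Ou et al., 2024), and it serves as our starting point.

Take $d=2$ and $r=3$, and let $\pi_\gamma$ be the conditionals of the tilted law $p^{(w)}\propto p^wq^{1-w}$. Then (3) is the six-term formula of Rojas et al. The rate matrix in their proof uses these conditionals, which can differ from the implemented rule (2) at the first token.

For example, let $q$ be uniform on $\{0,1\}^2$, let $p$ be uniform on $\{00,01,10\}$, and let $w=2$. The tilted law gives $00$ probability $1/3$, while rule (2) gives it $2/5$. Theorem 1 covers both versions. From now on we use (2).

### 3.2 The role of the initial strength

Formula (3) becomes unwieldy as $d$ grows, but its marginals become simple.

**Theorem 2.** *Assume (1). For all schedules $\gamma,\gamma'$, all $\tau\in(0,1]$ and all $m\le d$,*
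$$\Delta_m(\mu_\gamma,\mu_{\gamma'})\le\sqrt{2K\sup_{u<\tau}|\gamma(u)-\gamma'(u)|}+4\sqrt{\frac{\Gamma Km}{\tau d}}.$$

So the whole mixture (3) is within $4\sqrt{\Gamma Km/(\lambda_1d)}$, in $\Delta_m$, of its single term $\nu_{(g_1,\dots,g_1)}$. This holds although that term has weight only $\lambda_1^d$. The two-token example of Rojas et al. suggests that the output follows the last strength. In high dimension, the low-order marginals follow the first one.

### 3.3 Analysis of guidance schedules in high dimension

For $a\in\{1,2\}$, define the **cost** of a schedule at scale $\varepsilon$ by
$$\mathcal H_a(\varepsilon)=\varepsilon\int_0^1\frac{\gamma^*(u)^a}{(u+\varepsilon)^2}\,du.$$
Put $K_1=K$ and $K_2=K(K+4)/2$.

**Theorem 3 (main theorem).**

*(i) For every schedule, every $m\le d/4$ and $a\in\{1,2\}$,*
$$\mathcal D_m(\gamma,K,d)\le8\sqrt{K_a\,\mathcal H_a(m/d)}+K_a\Gamma^a\,\frac md.$$

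*(ii) There is $c>0$, depending only on $K$ and $\Gamma$, with the following property. For every piecewise monotone schedule $\gamma\not\equiv0$ there is $\varepsilon_0>0$ such that, whenever $m/d\le\varepsilon_0$,*
$$c\,\sqrt{\mathcal H_2(m/d)}\;\le\;\mathcal D_m(\gamma,K,d)\;\le\;9\sqrt{K_2\,\mathcal H_2(m/d)}.$$

The upper bound comes from reading the guided process backwards. Without guidance, the last revealed position is uniform among the revealed ones, so averages over revealed tokens have no drift. Guidance can create a drift only by making that position predictable, and (1) limits the total information available for this. One position among $k$ has weight $1/k$, which is why early steps cost the most.

When $K$ is large, the bound with $a=1$ is the sharp one.

**Theorem 4.** *Let $\gamma$ be piecewise monotone with $H=\int_0^1\gamma^*(u)u^{-2}du\in(0,\infty)$. As $K\to\infty$ and $K/d\to0$,*
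$$(1-o(1))\sqrt{\frac{KH}{4d}}\;\le\;\mathcal D_1(\gamma,K,d)\;\le\;(1+o(1))\sqrt{\frac{KH}{2d}}.$$
*The upper bound is attained if $\gamma^*$ has only one nonzero value. In particular, if the strength is $w>1$ on $[\tau,\tau')$ with $\tau>0$, and $1$ elsewhere, then*
$$\mathcal D_1\sim\sqrt{\frac{K(w-1)(1-\tau)}{2\tau d}}.$$

**Which schedules preserve the target?** Fix $K$ and a nonzero piecewise monotone schedule. As $\varepsilon\to0$, we have $\mathcal H_2(\varepsilon)\to\gamma(0)^2$ and $\mathcal H_2(\varepsilon)/\varepsilon\to\int_0^1\gamma^*(u)^2u^{-2}du$. Theorem 3 therefore gives two exact criteria:

- The distortion vanishes as $m/d\to0$ **if and only if** $\gamma(0)=0$.
- It has the best possible order $\sqrt{m/d}$ **if and only if** $\int_0^1\gamma^*(u)^2u^{-2}du<\infty$.

*Table 1: Order of the worst-case distortion as $\varepsilon=m/d\to0$.*

| Schedule $\gamma=w-1$ | $\mathcal D_m$ |
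|---|---|
| Constant or decreasing | $1$ |
| $u^\theta$ with $0<\theta<1/2$ | $\varepsilon^\theta$ |
| $\sqrt u$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ |
| $u^\theta$ with $\theta>1/2$, including the linear ramp | $\sqrt\varepsilon$ |
| Interval starting at $\tau>0$ | $\sqrt\varepsilon$ |

**The role of monotonicity.** The schedules $\gamma$ and $\gamma^*$ have the same cost. Lowering the strength after a peak can thus improve the worst case by at most a factor depending on $K$ and $\Gamma$. The increasing rearrangement of $\gamma$ lies below $\gamma^*$, so it has the least cost among all rearrangements.

Postponing guidance need not weaken its effect on the full sequence. If $p$ and $q$ are products, Theorem 1 gives $\mu_\gamma=\bigotimes_i\int_0^1p_i^{(1+\gamma(u))}du$, which rearrangement does not change.

**The role of the shape.** By Cauchy–Schwarz, $(\int\gamma)^2\le\frac13\int\gamma^{*2}u^{-2}du$, with equality only for $\gamma\propto u^2$. At a given average strength, the quadratic ramp minimizes the limiting cost.

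### 3.4 Comparison with earlier analyses

The formulas of He et al. (2025) and Rojas et al. (2025) require $d\le2$, and they give no distortion bound for schedules. Zhou et al. (2026) study the point after which masked language models no longer need guidance. They express the first-order effect of a guided step as a covariance. Our lower bound starts from an expansion of this type and controls its remainder uniformly in $d$.

In continuous diffusion, Ventura et al. (2026) use a mean-field analysis to argue that distortion vanishes for Gaussian mixtures with $e^{o(d)}$ classes. This corresponds to our regime $K=o(d)$. For masked diffusion with arbitrary data, Theorem 3 shows that the analogous statement fails for constant guidance, even at fixed $K$. It holds for marginals of any fixed order once $\int\gamma^*u^{-2}du<\infty$.

## 4 Conclusions

We extended the two-token description of guided masked diffusion to every dimension, and we determined the worst-case distortion of each piecewise monotone schedule up to constants. The distortion depends on the schedule through its running maximum, weighted by $u^{-2}$. This proves a precise version of the advice to start with weak guidance and then increase it.

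**Limitations and future work.** We assume exact scores and exact simulation, and we report no experiments. Distortion of marginals is only one aspect of sample quality. The upper bounds hold for every vocabulary, but the lower bounds use vocabularies that grow with $d$. We do not know the sharp rates for a fixed vocabulary, nor the exact constant in Theorem 4 for general schedules.

## A Notation and general results

**Proof of Theorem 1.** Write the probability of state $z$ at time $u$ as $(1-u)^{d-|z|}f_u(z)$. The forward equation becomes
$$\partial_uf_u(z)=\sum_{i\text{ revealed}}\pi_{\gamma(u)}(z_i\mid z^{-i},i)\,f_u(z^{-i}).$$
Here $f_u=1$ at the fully masked state, and $f_0=0$ at all other states. Integrating $d$ times gives
$$f_1(x)=d!\int_{0<u_1<\dots<u_d<1}\nu_{(\gamma(u_1),\dots,\gamma(u_d))}(x)\,du.$$
This is the first formula. The numbers of $U_k$ in the intervals are multinomial, which gives (3). ∎

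For fixed strengths $\boldsymbol\gamma\in[0,\Gamma]^d$, we use the following notation:

- $Z_0,\dots,Z_d$ are the successive states, and $I_k$ is the position revealed at step $k$.
- $Q=Q_{\boldsymbol\gamma}$ is the law of this Markov chain, and $P=Q_{\mathbf 0}$.
- $\gamma_k^*=\max_{l\le k}\gamma_l$, and $0/0=0$.
- $\kappa_k=\mathbb E_Q\,\mathrm{KL}\big(\pi_{\gamma_k}(\cdot\mid Z_{k-1},I_k)\,\|\,p(\cdot\mid Z_{k-1},I_k)\big)$.

Under $P$, a sample of $p$ is revealed in an independent uniform order.

**Lemma A.1.** *Let $P,Q$ be any laws on a finite set, and suppose $\mathbb E_P|Y|^n\le\frac{n!}2vc^{n-2}$ for all $n\ge2$. With $b=\mathrm{KL}(Q\|P)$, we have*
$$|\mathbb E_QY-\mathbb E_PY|\le\sqrt{2vb}+cb.$$
*The hypothesis holds if $\mathbb E_PY^2\le v$ and $|Y|\le3c$.*

*Proof.* Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that $\log\mathbb E_Pe^{\pm\lambda(Y-\mathbb E_PY)}\le v\lambda^2/(2(1-c\lambda))$ for $0<\lambda<1/c$. By the Donsker–Varadhan inequality, the difference of means is at most $b/\lambda+v\lambda/(2(1-c\lambda))$. Optimize over $\lambda$. The last claim follows from $n!/2\ge3^{n-2}$. ∎

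**Lemma A.2.** *Under (1), $\sum_k\kappa_k/\gamma_k^a\le K_a$ for $a=1,2$. Moreover, if $0\le\gamma_k'\le\gamma_k\le\gamma'_k+\delta$ for all $k$, then $\mathrm{KL}(Q_{\boldsymbol\gamma}\|Q_{\boldsymbol\gamma'})\le\delta K$.*

*Proof.* Let $L_k=\log(p(Z_k)/q(Z_k))$, so that $L_0=0$ and $L_k\le K$. Condition on $(Z_{k-1},I_k)$, and write $\ell=L_k-L_{k-1}$ and $\gamma=\gamma_k$.

The function $\Psi(s)=\log\mathbb E_{\pi_0}e^{s\ell}$ is convex, with $\Psi(0)=0$ and $\Psi(-1)\le0$. Hence it is nondecreasing on $[0,\infty)$, and $\Psi(\gamma)-\Psi(\gamma-1)\ge0$. Let $\mathbb E$ denote expectation under $\pi_\gamma=\pi_0e^{\gamma\ell-\Psi(\gamma)}$. For $0\le\gamma'\le\gamma$, it follows that
$$\mathbb E\ell\ge0,\qquad\mathbb Ee^{-\ell}\le1,\qquad\mathrm{KL}(\pi_\gamma\|\pi_{\gamma'})\le(\gamma-\gamma')\,\mathbb E\ell. \tag{4}$$
The middle inequality is a discrete analogue of an observation of Li & Jiao (2025) on reciprocal classifier probabilities. The expected increments sum to $\mathbb E_QL_d\le K$. So (4) and the chain rule prove the case $a=1$ and the last claim.

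For $a=2$, put $D_k=K+2-L_k$ and $D=D_{k-1}$. Then $D\ge2+\ell_+$. The function $\omega(x)=x-1+e^{-x}$ satisfies $\omega(x)\ge x^2/(2+x_+)$, so $\ell^2\le D\omega(\ell)$. Also $\mathbb E\omega(\ell)\le\mathbb E\ell$ by (4). Therefore
$$\mathbb E[D_{k-1}^2-D_k^2]=\mathbb E[2D\ell-\ell^2]\ge D\,\mathbb E\ell. \tag{5}$$

We claim that $\mathrm{KL}(\pi_\gamma\|\pi_0)\le\gamma^2D\,\mathbb E\ell/2$. For $\gamma\ge1$, this follows from (4) and $D\ge2$. For $\gamma\le1$, we have
$$\mathrm{KL}(\pi_\gamma\|\pi_0)=\gamma\mathbb E\ell+\log\mathbb Ee^{-\gamma\ell}\le\mathbb E\,\omega(\gamma\ell).$$
If $\ell\ge0$, then $\omega(\gamma\ell)\le\gamma^2\ell^2/2$. If $\ell<0$, the power series gives $\omega(\gamma\ell)\le\gamma^2\omega(\ell)$. Both bounds are at most $\gamma^2D\omega(\ell)/2$, which proves the claim.

Summing (5) now gives $\sum_k\kappa_k/\gamma_k^2\le\frac12((K+2)^2-4)=K_2$. ∎

## B Proofs of the upper bounds

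Let $b_k$ be the $Q$-expected KL divergence of the law of $I_k$ given $Z_k$ from the uniform law on the revealed positions. Let $h_n$ be the KL divergence of the law of $Z_n$ under $Q$ from its law under $P$.

**Lemma B.1.** *For $a=1,2$, we have $h_n\le K_a(\gamma_n^*)^a$ and $\sum_kb_k/(\gamma_k^*)^a\le K_a$.*

*Proof.* Both chains remain Markov when reversed, and under $P$ the reversed step masks a uniform revealed position. Apply the chain rule to $(Z_0,\dots,Z_n)$ in both directions:
$$h_n+\sum_{k\le n}b_k=\sum_{k\le n}\kappa_k.$$
The first claim follows from Lemma A.2. For the second, note that $b_k=\kappa_k=0$ while $\gamma_k^*=0$, and that the remaining weights $(\gamma_k^*)^{-a}$ are nonincreasing. Summation by parts gives $\sum b_k/(\gamma_k^*)^a\le\sum\kappa_k/(\gamma_k^*)^a\le K_a$. ∎

A **test** is a function $\phi$ from states with $m$ revealed tokens to $[0,1]$. We extend it to $|z|\ge m$ by averaging $\phi(z_A)$ over the $m$-subsets $A$ of revealed positions. Then $\Delta_m(\mu,\mu')=\sup_\phi|\mathbb E_\mu\phi-\mathbb E_{\mu'}\phi|$. Also $\mathbb E_P\phi(Z_n)=\mathbb E_p\phi$ for $n\ge m$.

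**Lemma B.2.** *For every test and every $k>2m$,*
$$|\mathbb E_Q\phi(Z_k)-\mathbb E_Q\phi(Z_{k-1})|\le\frac{\sqrt{2mb_k}}k+\frac{mb_k}{3k}.$$
*For $m=1$ and $k\ge2$, the left side is at most $\sqrt{b_k/2}/(k-1)$.*

*Proof.* Condition on $Z_k=z$ and put $Y(i)=\phi(z^{-i})-\phi(z)$. We must bound the mean of $Y(I_k)$. Let $A$ be a uniform $m$-subset of the $k$ revealed positions. Then $\sum_iY(i)=0$, and
$$Y(i)=\frac mk\big(\phi(z^{-i})-\mathbb E[\phi(z_A)\mid i\in A]\big),$$
so $|Y|\le m/k$. By Cauchy–Schwarz and the variance formula for sampling without replacement,
$$\Big(1-\frac mk\Big)\sum_iY(i)^2=\mathrm{Cov}\Big(\phi(z_A),\sum_{i\notin A}Y(i)\Big)\le\frac12\Big(\frac{m(k-m)}{k(k-1)}\sum_iY(i)^2\Big)^{1/2}.$$
Thus $\frac1k\sum_iY(i)^2\le\frac{m}{4(k-1)(k-m)}\le m/k^2$. Apply Lemma A.1, and average over $z$ using Jensen's inequality.

For $m=1$, the values of $Y$ lie in an interval of length $1/(k-1)$, and we use Pinsker's inequality instead. ∎

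**Proof of Theorem 2.** First suppose that the schedules agree on $[0,\tau)$. Condition on $U_1,\dots,U_d$. Let $n$ be the number of these below $\tau$, and put $x=m\Gamma K/(n+1)$.

If $n\ge2m$, the state $Z_n$ has the same law in both chains. Since $\sum b_k\le\Gamma K$, Lemma B.2 and Cauchy–Schwarz show that in each chain the mean of a test moves by at most $\sqrt{3x}+x/3$ after step $n$. The distance is then at most $\min(1,2\sqrt{3x}+2x/3)\le4\sqrt x$.

If $n<2m$, Pinsker's inequality puts both outputs within $\sqrt{\Gamma K/2}\le\sqrt x$ of $p$. Since $n$ is binomial, $\mathbb E(n+1)^{-1}\le1/(\tau d)$. Averaging over both cases gives the second term of the theorem.

In general, let $\gamma''$ equal $\gamma'$ before $\tau$ and $\gamma$ afterwards, and put $\delta=\sup|\gamma-\gamma''|$. By Lemma A.2 and Pinsker's inequality, $\mu_\gamma$ and $\mu_{\gamma''}$ are both within $\sqrt{\delta K/2}$ of $\mu_{\max(\gamma,\gamma'')}$. The first case applies to $\gamma''$ and $\gamma'$. ∎

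**Proof of the upper bounds in Theorem 3.** Fix the strengths. Put
$$\Sigma_a=m\sum_{2m<k\le d}\frac{(\gamma_k^*)^a}{k^2},\qquad s=K_a\Sigma_a.$$
For $2m\le k\le d/2$, the terms with index in $(k,2k]$ show that $m(\gamma_k^*)^a/k\le4\Sigma_a$. In particular, $h_{2m}\le8s$. For $k>d/2$, we have $m(\gamma_k^*)^a/k\le2\Gamma^am/d$.

Use Pinsker's inequality at step $2m$ and Lemma B.2 at the later steps. By Lemma B.1 and Cauchy–Schwarz,
$$\Delta_m(\nu_{\boldsymbol\gamma},p)\le2\sqrt s+\sqrt{2s}+\tfrac43s+\tfrac23K_a\Gamma^am/d.$$
Hence $\Delta_m(\nu_{\boldsymbol\gamma},p)\le4\sqrt s+K_a\Gamma^am/d$. This follows from the display when $s\le1/16$, and it is trivial otherwise.

Now take $\gamma_k=\gamma(U_k)$, so that $\gamma_k^*\le\gamma^*(U_k)$. Let $n_u\sim\mathrm{Bin}(d-1,u)$. For any $f\ge0$,
$$\mathbb E\sum_kf(k)\gamma^*(U_k)^a=d\int_0^1\gamma^*(u)^a\,\mathbb Ef(1+n_u)\,du,\qquad\mathbb E\frac1{(n_u+1)(n_u+2)}\le\frac1{(du)^2}. \tag{6}$$
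For $f(k)=k^{-2}\mathbf 1_{k>2m}$, we get
$$\mathbb Ef(1+n_u)\le\min\Big\{\frac1{4m^2},\frac2{(du)^2}\Big\}\le\frac4{(m+du)^2}.$$
Therefore
$$\mathbb E\,\Sigma_a\le4\mathcal H_a(m/d). \tag{7}$$
Theorem 1 and Jensen's inequality prove (i).

The upper bound in (ii) follows because $\mathcal H_2(\varepsilon)\ge\frac\varepsilon4\int\gamma^{*2}$, so the second term in (i) is negligible as $m/d\to0$. ∎

**Proof of the upper bound in Theorem 4.** Lemmas B.1 and B.2 with $a=m=1$ give
$$\Delta_1(\nu_{\boldsymbol\gamma},p)\le\sqrt{\frac{K\gamma_1}2}+\Big(\frac K2\sum_{k\ge2}\frac{\gamma_k^*}{(k-1)^2}\Big)^{1/2}.$$
For each $u>0$, binomial concentration gives $d^2\,\mathbb P(n_u=0)\to0$ and $d^2\,\mathbb E[n_u^{-2};n_u\ge1]\to u^{-2}$. Both quantities are at most $6/u^2$ by (6). By (6) and dominated convergence,
$$d\,\mathbb E\gamma_1\to0,\qquad\limsup\,d\,\mathbb E\sum_{k\ge2}\frac{\gamma_k^*}{(k-1)^2}\le H.$$
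Jensen's inequality finishes the proof. ∎

## C Proofs of the lower bounds

### C.1 Releasing information at a chosen step

We use the secret sharing scheme of Shamir (1979). Chen et al. (2025) use the closely related Reed–Solomon codes for lower bounds on unguided parallel sampling.

**Lemma C.1.** *Let $\tilde p\le e^K\tilde q$ be laws of $(V_k,S_k)_{k\le d}$, where the $V_k$ are bits and the $S_k$ take finitely many values. Suppose that under each law $V$ is exchangeable given $S$. Then there is a pair $p\le e^Kq$ whose tokens each carry a bit, with the following property.*

*For all strengths, the bits in order of appearance, together with a sequence $S$ read from the successive states, have the law of the left-to-right sampler. This sampler draws $(V_k,S_k)$ at step $k$ by rule (2) applied to $\tilde p,\tilde q$.*

*Proof.* View the $S_k$ as elements of a large finite field, and fix distinct nonzero elements $e_1,\dots,e_d$. Choose independent uniform polynomials $f_k$ of degree less than $k$, subject to $f_k(0)=S_k$. Let token $i$ be $(V_i,f_1(e_i),\dots,f_d(e_i))$. The same encoding defines $p$ and $q$, so (1) holds.

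Consider the $k$-th revealed token. Its values of $f_l$ with $l<k$ are determined by the past. Its value of $f_k$ is in bijection with $S_k$, given the past. All revealed values of $f_l$ with $l>k$, and the earlier values of $f_k$, are uniform and independent of $(V,S)$.

So its conditional law is that of its bit and $S_k$, given the earlier bits and $S_{<k}$, times a uniform factor common to $p$ and $q$. Exchangeability removes the dependence on the positions. ∎

**Lemma C.2.** *Let $\rho_N$ be the law of the first $n<d$ bits of a uniform string of length $d$ with $N$ ones. If $N,N'\in[d/4,3d/4]$, then*
$$\mathrm{TV}(\rho_N,\rho_{N'})\le|N-N'|\sqrt{\frac{6n}{d(d-n)}}.$$

*Proof.* It suffices to treat $N'=N+1$. Let $\rho$ be the analogous law for length $d-1$ and $N$ ones. On a prefix with $x$ ones,
$$\frac{\rho}{\rho_{N+1}}=\frac{(N+1-x)\,d}{(N+1)(d-n)}.$$
The hypergeometric variance then gives
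$$\chi^2(\rho\|\rho_{N+1})=\frac{n(d-N-1)}{(N+1)(d-1)(d-n)}\le\frac{6n}{d(d-n)}.$$
Exchanging zeros and ones gives the same bound for $\chi^2(\rho\|\rho_N)$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ twice. ∎

### C.2 Proof of the lower bound in Theorem 3

We write the number of ones as a sum of random signs at dyadic scales. Each sign is released at the step of strongest guidance among those at which the bits still say little about it. Throughout, $\varepsilon=m/d$ is small, so $d\ge1/\varepsilon$ is large.

**Step 1: the scales.** Put $\eta=1/100$, $v_j=4^j/(\eta^2d)$ and $u_j=1/(1+v_j)$. Let $J\ge0$ be the largest index with $v_J\le1/(4\varepsilon)$. Then
$$2^{J+1}\le\eta d/\sqrt m,\qquad u_J\ge2\varepsilon,\qquad u_{J+1}\le4\varepsilon.$$
Define
$$B(\boldsymbol\gamma)^2=\sum_{j=0}^J4^j\max_{k\le du_j}\gamma_k^2,\qquad\bar\gamma_k=\mathbb E\gamma(U_k),\qquad B=B(\bar{\boldsymbol\gamma}).$$
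We claim that, with $\gamma_k=\gamma(U_k)$,
$$\frac m{d^2}\,\mathbb EB(\boldsymbol\gamma)^2\le8\eta^2\mathcal H_2(\varepsilon),\qquad\frac m{d^2}B^2\ge\frac{\eta^2}{300}\mathcal H_2(\varepsilon). \tag{8}$$

Note that $m4^j/d^2=\eta^2\varepsilon v_j$, and that
$$v_j=\frac43\int_{u_j}^{u_{j-1}}u^{-2}du=\frac13\int_{u_{j+1}}^{u_j}u^{-2}du.$$
The first expression for $v_j$ gives
$$\frac m{d^2}B(\boldsymbol\gamma)^2\le\frac43\eta^2m\sum_{k>2m}\frac{(\gamma_k^*)^2}{k(k-1)}\le2\eta^2\Sigma_2.$$
With (7), this proves the first half of (8). The second expression gives
$$\frac m{d^2}B^2\ge\frac{\eta^2\varepsilon}3I,\qquad I=\int_{4\varepsilon}^{u_0}\max_{k\le du}\bar\gamma_k^2\;u^{-2}\,du.$$
It remains to show $I\ge\mathcal H_2(\varepsilon)/(96\varepsilon)$. There are two cases.

*Suppose $\int\gamma^{*2}u^{-2}du<\infty$.* We have $u_0\to1$, and $\bar\gamma_{\lceil ds\rceil}\to\gamma(s)$ at continuity points $s$. By Fatou's lemma, for small $\varepsilon$,
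$$I\ge\tfrac12\int_0^1\gamma^{*2}u^{-2}du\ge\mathcal H_2(\varepsilon)/(2\varepsilon).$$

*Suppose the integral is infinite.* Let $[0,\tau)$ be the first monotone piece. For $4\varepsilon\le u\le\tau/4$, we claim that $\max_{k\le du}\bar\gamma_k\ge\frac12\gamma^*(u/8)$. If the piece is nonincreasing, this follows from $\bar\gamma_1\to\gamma(0)$. If it is nondecreasing, take $k=\lfloor du\rfloor\ge du/2$. Markov's inequality bounds each of $\mathbb P(U_k<u/8)=\mathbb P(\mathrm{Bin}(d,u/8)\ge k)$ and $\mathbb P(U_k\ge\tau)$ by $1/4$, which proves the claim.

Since the integral diverges at $0$, for small $\varepsilon$ we get
$$I\ge\frac1{32}\int_{\varepsilon/2}^{\tau/32}\gamma^{*2}u^{-2}du\ge\frac1{64}\int_{\varepsilon/2}^1\gamma^{*2}u^{-2}du.$$
Monotonicity of $\gamma^*$ gives $\mathcal H_2(\varepsilon)/\varepsilon\le\frac32\int_{\varepsilon/2}^1\gamma^{*2}u^{-2}du$. This proves (8).

**Step 2: the target and the test.** Let $g_j=\max_{k\le du_j}\bar\gamma_k$, and let $k_j$ be the first index attaining this maximum. Both are nonincreasing in $j$.

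Under $\tilde p$, let $s_0,\dots,s_J$ be independent uniform signs, and put
$$N=\lfloor d/2\rfloor+\sum_j2^js_j.$$
Given the signs, $V$ is a uniform string with $N$ ones. Let $S_k=(s_j:k_j=k)$.

Let $m'=2r+1$ be the largest odd integer not exceeding $m$. Let $f(N)$ be the probability that $m'$ bits drawn without replacement contain a majority of ones. This is the value of a test. With $n_0=(d-1)/2$, flipping one zero to a one shows that
$$f(N+1)-f(N)=\frac{m'}d\,\frac{\binom Nr\binom{d-1-N}r}{\binom{d-1}{2r}}=\lambda\prod_{i=0}^{r-1}\Big(1-\frac{(N-n_0)^2}{(n_0-i)^2}\Big),$$
where
$$\lambda=\frac{m'}d\binom{2r}r\prod_{i=0}^{r-1}\frac{(n_0-i)^2}{(2n_0-2i)(2n_0-2i-1)}\ge\frac{m'}d\binom{2r}r4^{-r}\ge\frac{\sqrt m}{2d}.$$
In our range, $|N-n_0|\le\eta d/\sqrt m$ and $n_0-i\ge d/4$. Hence $F=f(N)/\lambda$ has increments in $[1-8\eta^2,1]$ as a function of $N$.

**Step 3: the linear response.** Expectations in this step are under $\tilde p$. Let $\mathcal F_k$ be generated by $(V_l,S_l)_{l\le k}$. Write
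$$\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k],\qquad\nabla_k=\mathbb E_k-\mathbb E_{k-1},\qquad\mathsf T=\sum_k\bar\gamma_k\nabla_k.$$
For any strengths and any 1-Lipschitz function $X$ of $N$,
$$\mathbb E_{k-1}\sum_{l\ge k}\gamma_l^2(\nabla_lX)^2\le4B(\boldsymbol\gamma)^2. \tag{9}$$
To see this, put $k_{J+1}=0$. After step $k_{j+1}$, all signs with index above $j$ are known, so the conditional variance of $X$ is at most $4^{j+1}$. This bounds the conditional sum of squared increments over the block $(k_{j+1},k_j]$. After step $k_0$, the increments vanish. Summing over blocks proves (9).

Let $M_{ij}=\mathbb E[s_j\mathsf Ts_i]=\sum_k\bar\gamma_k\mathbb E[\nabla_ks_i\nabla_ks_j]$. This matrix is symmetric, so take $i\ge j$. The terms with $k>k_i$ vanish, and the unweighted sum equals $\mathbf 1_{i=j}$. Hence
$$|M_{ij}-g_i\mathbf 1_{i=j}|=\Big|\sum_{k<k_i}(\bar\gamma_k-g_i)\mathbb E[\nabla_ks_i\nabla_ks_j]\Big|\le g_i\,\|\mathbb E_{k_i-1}s_i\|_2\,\|\mathbb E_{k_i-1}s_j\|_2.$$

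At step $n=k_i-1$, the sign $s_j$ has not been released, and $d(d-n)\ge n4^i/\eta^2$. The quantity $\mathbb E|\mathbb E_ns_j|$ is the total variation distance between the laws of the history given $s_j=1$ and given $s_j=-1$. Revealing the other signs can only increase this distance. Lemma C.2 therefore gives
$$\|\mathbb E_ns_j\|_2^2\le\mathbb E|\mathbb E_ns_j|\le5\eta\,2^{j-i}.$$
So for all $i,j$,
$$|M_{ij}-g_i\mathbf 1_{i=j}|\le5\eta\min(g_i,g_j)\,2^{-|i-j|/2}.$$

Put $\delta_j=2^jg_j/B$ and $G^0=\sum_j\delta_js_j$. Since $\sum\delta_j^2=1$ and $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$,
$$\mathbb E[G^0\,\mathsf TN]\ge B\Big(1-5\eta\sum_{i,j}\delta_i\delta_j2^{-|i-j|/2}\Big)\ge0.7B.$$
By (9), $\|\mathsf T(F-N)\|_2\le16\eta^2B$ and $\|\mathsf TF\|_2\le2B$.

Let $G$ be $G^0/10$ clipped to $[-1,1]$. By symmetry, $\mathbb EG=0$. From $(|x|-10)_+\le x^2/40$ and $\mathbb E(G^0)^4\le3$, we get $\|G^0-10G\|_2\le0.05$. Therefore
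$$\mathbb E[G\,\mathsf TF]\ge B/20. \tag{10}$$

**Step 4: the guiding distribution and the remainder.** Let $\tilde q=(1-\beta G)\tilde p$, where $0<\beta\le\min(1/8,1-e^{-K})$. Lemma C.1 applies to this pair. Fix strengths $\boldsymbol\gamma$, and let $Q$ be the law of the left-to-right sampler. Implied constants below depend only on $\Gamma$.

Relative to $\tilde p$, the $k$-th guided step has density proportional to $(1-\xi)^{-\gamma_k}$, where
$$\xi=\frac{\beta\nabla_kG}{1-\beta\mathbb E_{k-1}G}.$$
Since $|\xi|\le2/7$, Taylor's formula gives
$$(1-\xi)^{-\gamma_k}=1+\beta\gamma_k\nabla_kG+O(\beta^2\gamma_k|\nabla_kG|).$$
The normalizing constant is $1+O(\beta^2)$. Summing the means of $\nabla_kF$ under $Q$ yields
$$\mathbb E_QF-\mathbb E_{\tilde p}F=\beta\,\mathbb E_QY+O(\beta^2\,\mathbb E_QW),$$
where
$$Y=\sum_k\gamma_k\mathbb E_{k-1}[\nabla_kG\,\nabla_kF],\qquad W=\sum_kW_k,\qquad W_k=\gamma_k\mathbb E_{k-1}|\nabla_kG\,\nabla_kF|.$$

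By (9), $|G|\le1$ and Cauchy–Schwarz, $\mathbb E_{k-1}\sum_{l\ge k}W_l\le2B(\boldsymbol\gamma)$. As in Khasminskii's lemma, use $W^n\le n!\sum_{l_1\le\dots\le l_n}W_{l_1}\cdots W_{l_n}$ and condition successively, starting from the last index. This gives
$$\mathbb E_{\tilde p}|Y|^n\le\mathbb E_{\tilde p}W^n\le n!\,(2B(\boldsymbol\gamma))^n.$$
Lemma A.2 gives $\mathrm{KL}(Q\|\tilde p)\le\Gamma\log\frac1{1-\beta}\le2\Gamma\beta$. Applying Lemma A.1 to $Y$ and $W$, we obtain
$$\mathbb E_QF-\mathbb E_{\tilde p}F=\beta\,\mathbb E_{\tilde p}Y+O\big(\beta^{3/2}B(\boldsymbol\gamma)\big).$$

Now average over $\gamma_k=\gamma(U_k)$. The main term is linear in the strengths, so its average is $\beta\,\mathbb E[G\,\mathsf TF]\ge\beta B/20$ by (10). By (8), $\mathbb EB(\boldsymbol\gamma)\le50B$. Choose $\beta$, depending only on $K$ and $\Gamma$, so that the average is at least $\beta B/40$. Then (8) gives
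$$\Delta_m(\mu_\gamma,p)\ge\frac{\lambda\beta B}{40}\ge\frac\beta{80}\sqrt{\frac{mB^2}{d^2}}\ge c\sqrt{\mathcal H_2(\varepsilon)}.\qquad∎$$

### C.3 Proof of the lower bound in Theorem 4

**The parameters.** Put $v(t)=(1-t)/t$. Choose continuity points $0<t_1<\dots<t_r<1$ of $\gamma$ whose values $g_j=\gamma(t_j)$ satisfy $0=g_0<g_1<\dots<g_r$. Let
$$H'=\sum_j(g_j-g_{j-1})v(t_j)=\int_{t_1}^1\max_{t_j\le u}g_j\;u^{-2}du.$$
By monotone convergence, $H'$ can be made arbitrarily close to $H$. If $\gamma^*$ has only one nonzero value, this is possible with $r=1$.

Take $\lambda>0$ with $\lambda^2H'<1$, or with $\lambda^2H'<2$ if $r=1$. In both cases there are numbers $R_j$ with sum $1$ such that
$$g_jR_j>\tfrac12\lambda^2(g_j^2-g_{j-1}^2)\,v(t_j). \tag{11}$$
Put $x_j=\lambda\sum_{i\le j}(g_i-g_{i-1})v(t_i)$, so that $x_0=0$.

**The distributions.** Code the bits as $\pm1$, and measure their sums in units of $\sqrt{Kd}$. Let a level $\Lambda$ equal each of $1,\dots,r$ with probability $1/K$, and $0$ otherwise. Given $\Lambda=j$, the string $V$ is uniform among those with sum $x_j$, rounded to a feasible value. The pair $(\Lambda,V)$ has this law under both $\tilde p$ and $\tilde q$.

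At step $k_j=\lceil dt_j\rceil$, release $\mathbf 1_{\Lambda\ge j}$ and a flag. Under $\tilde p$, all flags are $0$. Under $\tilde q$, they are independent given $(\Lambda,V)$, and flag $j$ is $0$ with probability $\exp(-KR_j\mathbf 1_{\Lambda\ge j})$. Then $\tilde p\le e^K\tilde q$, and Lemma C.1 applies.

Guidance acts only at the steps $k_j$. There it multiplies the posterior weight of $\{\Lambda\ge j\}$ by $\exp(K\gamma_{k_j}R_j)$. We can therefore simulate the sampler with provisional levels. Draw one from the prior at the start, and redraw it from the reweighted posterior at each $k_j$. Between draws, follow $\tilde p$ conditioned on that level and the history.

**The posterior.** For $|s|\le n/2$, Stirling's formula gives
$$\log\binom n{(n+s)/2}=n\log2-\tfrac12\log n-\frac{s^2}{2n}+O\Big(1+\frac{s^4}{n^3}\Big).$$
For $n\asymp d$ and $s=O(\sqrt{Kd})$, the error is $o(K)$. Suppose the first $k_j-1$ bits have sum $y=O(1)$ in our units. Up to a common term, the log posterior weight of any level $i$ not yet excluded is
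$$-\frac{K(x_i-y/t_j)^2}{2v(t_j)}+o(K). \tag{12}$$

**The trajectory.** We show by induction that, with probability tending to $1$, the provisional level drawn at $k_j$ is $j$, and that until the next draw the partial sum after $\lfloor dt\rfloor$ steps is
$$y(t)=tx_j-\lambda g_j(1-t)+o(1). \tag{13}$$
In the initial phase, the level is $0$ with probability tending to $1$. Then (13) holds with $j=0$, because hypergeometric fluctuations have size $O(K^{-1/2})$ in our units.

Assume the claim for $j-1$. At step $k_j$, the remaining levels are $i\ge j-1$. By (13) and the definition of $x_j$,
$$x_{j-1}-y/t_j=\lambda g_{j-1}v(t_j)+o(1),\qquad x_j-y/t_j=\lambda g_jv(t_j)+o(1).$$
The $x_i$ are strictly increasing, so by (12) level $j$ dominates all higher levels. Also $\gamma_{k_j}\to g_j$ in probability. By (11) and (12), level $j$ dominates level $j-1$ after reweighting.

Given level $j$, the remaining sum is $x_j-y=(1-t_j)(x_j+\lambda g_j)+o(1)$. It is spread evenly over the remaining steps, up to hypergeometric fluctuations. This gives (13) and completes the induction.

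The final sum always lies in $[x_0,x_r]$, up to rounding. Its mean therefore tends to $x_r=\lambda H'$ under guidance, and to $0$ under $\tilde p$. Using the fraction of positive bits as the test, we get
$$\Delta_1(\mu_\gamma,p)\ge\big(\tfrac12\lambda H'-o(1)\big)\sqrt{K/d}.$$
Let $\lambda^2H'$ increase to $1$, or to $2$ when $r=1$, and let $H'\to H$. This proves both lower bounds. For a guidance interval, $H=(w-1)(1-\tau)/\tau$. ∎
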